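# k-Connected Spanning Subgraphs of Nearly Minimum Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $d$ be the smallest maximum degree of a $k$-vertex-connected spanning subgraph of a given $n$-vertex graph. For every $0<\varepsilon\le1$ we find such a subgraph of maximum degree
$$(1+\varepsilon)d+O\big((64k)^{2+2/\varepsilon}\log n\big).$$
The algorithm is deterministic and runs in polynomial time with $k$ part of the input. When $d$ is large compared with the additive term, this improves both the bound $O(dk\log n)$ of Feder, Motwani, and Zhu and the bound $2d+O(k^{3/2})$ of Fukunaga, Nutov, and Ravi. The exponent of $k$ must be $\Omega(1/\varepsilon)$ unless P = NP. For $d\ge\max\{(64k)^8,\log^4n\}$ we obtain the ratio $1+O(\log(2k)/\log d)$, whose second term is optimal up to a constant factor unless P = NP. The algorithm also handles non-uniform bounds and weighted degrees, with the additive term at each vertex scaled by its largest edge weight.

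## 1 Introduction

A communications network should survive the failure of a few nodes without placing too many links at any one of them. This leads to the problem of finding a $k$-connected spanning subgraph of a graph $G$ whose maximum degree $d$ is as small as possible. Throughout, connectivity means vertex connectivity, and logarithms are binary unless marked otherwise. The case $k=1$ is the MINIMUM DEGREE SPANNING TREE problem, for which Fürer and Raghavachari [10] achieved degree $d+1$. Edge connectivity also admits additive guarantees. Ravi, Raghavachari, and Klein [15] treated 2-edge connectivity by local search, and Lau and Singh [13] obtained degree $d+O(k)$ for $k$-edge connectivity.

Vertex connectivity has been more difficult. Feder, Motwani, and Zhu [6] achieved degree $O(dk\log n)$ in time $n^{O(k)}$, also for non-uniform bounds and weighted degrees. Iterative rounding then gave degree $6d+6$ for $k=2$ [11] and $O(2^k)d$ for general $k$ [14]. Fukunaga, Nutov, and Ravi [9] reached $2d+O(k^{3/2})$, and Ene and Vakilian [5] reached $O(d)$ when $n=\Omega(k^3)$. These four algorithms also approximate the cost of the subgraph. For cost alone, Belgi and Nutov [2] recently gave a constant ratio for all $n$ and $k$. We know of no published degree guarantee for general $k$ in which the coefficient of $d$ is less than 2.

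Here we lower this coefficient to $1+\varepsilon$, with an additive term $O((64k)^{2+2/\varepsilon}\log n)$ and a running time that is polynomial independently of $k$ and $\varepsilon$ (Theorem 7). The ratio therefore tends to 1 as soon as $\log d/\log(2k)$ grows and $d\ge\log^4n$ (Theorem 8). For small $d$ the bounds of [5, 9] remain better, and we give no guarantee on cost. The result extends to the weighted setting of [6], where each vertex has its own bound and an edge may contribute different amounts to its two ends. The additive term at a vertex is then multiplied by the largest contribution at that vertex.

We also show that the form of this trade-off is forced. For an absolute constant $c>0$ and every $\varepsilon\le c$, achieving degree $(1+\varepsilon)d+O(k^{c/\varepsilon}\log n)$ is NP-hard when $k$ is part of the input (Theorem 11). In particular, no single polynomial in $k$ serves for all $\varepsilon$.

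The algorithm solves a directed problem, which we call MINIMUM DEGREE ROOTED SUBGRAPH (MDRS). The passage to a rooted problem follows Khuller and Raghavachari [12] and Nutov [14], and we use Frank's description [8] of rooted connectivity by two matroids. We run a local search with an exponential potential, in the tradition of [10, 15]. The closest algorithm of this kind is that of Duan and Zhang [4] for directed spanning trees, from which we take the idea of charging a removed arc for the potential of the vertices that depend on it.

The main obstacle is that a matroid exchange may change a degree by a large amount. We cut a long exchange into short pieces, a device familiar from approximate matroid intersection [3], and restore connectivity with few new arcs per vertex. This pays off only for arcs whose potentials lie in a bounded range, so we average over the position of that range, as in Baker's shifting technique [1].

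Section 2 introduces the MDRS problem and constructs the small exchanges. Section 3 turns them into an algorithm and derives the results for undirected graphs. Section 4 proves the lower bounds.

## 2 Small Exchanges for Rooted Connectivity

An instance of the MDRS problem consists of an integer $k\ge1$ and a digraph on $V\cup\{r\}$, where $|V|=n\ge2$. There are no loops, parallel arcs, or arcs into the root $r$. Each arc $e$ has a rational contribution $0\le a_e\le1$, with $a_e=0$ if $e$ leaves $r$. Each $v\in V$ has a rational bound $\alpha_v\ge 0$. The *load* of $v$ in an arc set $A$ is the sum of $a_e$ over the arcs of $A$ leaving $v$.

We call the arcs of the instance *real*. For use inside the algorithm we add $k$ parallel *dummy* arcs from $r$ to every vertex of $V$.

Let $T\subseteq V$ and $v\in V\setminus T$. A *$T$-fan* of $v$ consists of $k$ arc-disjoint directed paths ending at $v$, such that each path meets $T\cup\{r\}$ exactly in its first vertex, and no vertex other than $r$ and $v$ lies on two paths. Thus each vertex of $V$ is the tail of at most one arc of a fan, and exactly $k$ arcs of the fan have tails in $T\cup\{r\}$. Fans are found by maximum flow.

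A vertex is *linked* in $A$ if $A$ contains an $\emptyset$-fan of it. The set $A$ is *feasible* if all vertices of $V$ are linked in it. A *core* is a feasible set with exactly $k$ arcs into each vertex of $V$. The goal is a core of real arcs in which each $v$ has load at most $\alpha_v$. We assume that the set of all real arcs is feasible, which implies $k\le n$.

By a *pair* we mean $(X,Y)$ with $\emptyset\ne X\subseteq Y\subseteq V$. An arc with head in $X$ is *inside* the pair if its tail is in $Y$, and *enters* the pair otherwise. By Menger's theorem, $v$ is linked in $A$ if and only if every pair with $v\in X$ satisfies
$$|Y\setminus X|+|\{e\in A: e\text{ enters }(X,Y)\}|\ge k. \tag{1}$$

**Theorem 1** *Let $A,A'$ be arc sets, $T\subseteq V$, and $v\in V\setminus T$.*

*(a) If $v$ is linked in $A$, then $A$ contains a $T$-fan of $v$.*

*(b) If $A$ contains a $T$-fan of $v$ and all of $T$ is linked in $A$, then $v$ is linked in $A$.*

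*(c) If $A$ is feasible and the head of each arc of $A\setminus A'$ is linked in $A'$, then $A'$ is feasible.*

*(d) Every feasible set contains a core, which can be found in polynomial time.*

**Proof.** For (a), shorten each path of an $\emptyset$-fan so that it starts at its last vertex in $T\cup\{r\}$.

For (b), consider a pair with $v\in X$. If $X$ meets $T$, then (1) holds. Otherwise each path of the fan starts outside $X$, and its first arc with head in $X$ either enters the pair or has its tail in $Y\setminus X$. These $k$ arcs or tails are distinct, so (1) holds again.

For (c), if $X$ contains the head of an arc of $A\setminus A'$, then (1) holds for $A'$ by assumption. Otherwise every arc of $A$ entering the pair belongs to $A'$.

For (d), take the vertices in turn, and keep only those arcs into the current vertex that belong to one $\emptyset$-fan of it. Feasibility is preserved by (c). □

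Call $A$ *sparse* if at most $b(X,Y)=k(|X|-1)+|Y\setminus X|$ of its arcs are inside each pair. The next result is due to Frank [8]. We include a proof in our notation.

**Theorem 2** *The sparse sets are the independent sets of a matroid $\mathcal M_1$ with a polynomial time independence test. A set with exactly $k$ arcs into each vertex of $V$ is a core if and only if it is sparse.*

**Proof.** Under componentwise union and intersection of pairs, $b$ is modular and the number of inside arcs is supermodular. Call a pair tight for a sparse set $I$ if exactly $b(X,Y)$ arcs of $I$ are inside it. The union of two tight pairs whose sets $X$ intersect is then tight. Hence the maximal tight pairs have disjoint sets $X$.

Let $I$ be a maximal sparse subset of an arc set $Z$. Every arc of $Z\setminus I$ is inside a maximal tight pair, and no sparse set has more arcs inside such a pair than $I$ has. So $I$ is a largest sparse subset of $Z$, and we have a matroid. To test a set, maximize the number of its inside arcs minus $b(X,Y)$ over the pairs with $v\in X$, for each $v$. This is a maximum weight closure problem.

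Finally, if all indegrees are $k$, the numbers of inside and entering arcs add up to $k|X|$. Then (1) is equivalent to the bound $b(X,Y)$ on inside arcs. □

Let $\mathcal M_2$ be the partition matroid that allows $k$ arcs into each vertex. The cores are exactly the common independent sets of size $kn$. A dummy arc is inside no pair, so adding one preserves sparsity.

We use two standard facts on weighted matroid intersection [16, Chapter 41]. First, a minimum cost common independent set of a given size can be found in polynomial time. Second, let $A$ be a common independent set and $c$ a cost function. The *exchange graph* of $A$ has the elements as its nodes. For $f\in A$ and $e\notin A$, it has a step $f\to e$ if $A-f+e$ is independent in $\mathcal M_1$, and a step $e\to f$ if $A-f+e$ is independent in $\mathcal M_2$. Give $e\notin A$ length $c(e)$ and $f\in A$ length $-c(f)$. Then $A$ has minimum cost among the common independent sets of its size if and only if the exchange graph has no directed cycle of negative length.

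Next we show that a given set of vertices can be kept linked while committing few of the arcs that leave it.

**Theorem 3** *Given a feasible set $A$ and $S\subseteq V$, we can find in polynomial time a set $R\subseteq A$ in which all of $S$ is linked, and which has at most $k|S|(1+\ln n)$ arcs with tails in $S$.*

**Proof.** Fix an $\emptyset$-fan in $A$ for each $s\in S$, and order $S$ uniformly at random. Shorten the fan of $s$ to a $T$-fan, where $T$ is the set of predecessors of $s$ in the order. Let $R$ be the union of the shortened fans. By Theorem 1(b) and induction along the order, all of $S$ is linked in $R$.

Walk backwards from $s$ along one of its original paths. The arc leaving the $i$-th vertex of $S\setminus\{s\}$ encountered survives the shortening exactly when $s$ precedes the $i-1$ such vertices encountered earlier. This has probability $1/i$. Summing over the $k|S|$ paths gives the stated bound in expectation. Conditioned on any initial segment of the order, each of these probabilities is $0$, $1$, or $1/i$. The method of conditional expectations therefore finds a suitable order. □

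We now set up an exchange. Fix a core $A$ of real arcs, an integer $L\ge1$, a number $1\le\rho\le2$, and vertex weights $W_v>0$ with sum $\Phi$. A real arc $e$ with tail $v\in V$ has weight $w_e=a_eW_v$, and real arcs leaving $r$ have weight 0. We write $W(\cdot)$ and $w(\cdot)$ for sums of these weights.

For a *threshold* $t>0$, let $S=\{v:W_v\ge t\}$, and let $R\subseteq A$ be given by Theorem 3. For each $v\in V\setminus S$, fix an $S$-fan $P_v\subseteq A$. For each $f\in A$ with tail in $S$, put
$$U_f=\{v\in V\setminus S:f\in P_v\},\qquad g_f=\min(w_f,Lt)-4kt-4L\,W(U_f).$$
Since each $P_v$ has at most $k$ arcs with tails in $S$,
$$\sum_f W(U_f)\le k\Phi. \tag{2}$$
An arc $f\in A$ is *marked* if its tail is in $S$, $f\notin R$, and $g_f>0$. Define nonnegative costs by
$$c_t(e)=\begin{cases} g_e&\text{if $e$ is marked},\\ \rho w_e&\text{if $e$ is real, $e\notin A$, and $w_e\ge t$},\\ kLt&\text{if $e$ is a dummy arc},\\ 0&\text{otherwise}.\end{cases}$$

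**Theorem 4** *Suppose that some core, possibly with dummy arcs, has smaller $c_t$-cost than $A$. Then we can find in polynomial time a set $D\subseteq A$ and a set $N$ of real arcs outside $A$ such that:*

*(i) $(A\setminus D)\cup N$ is feasible;*

*(ii) each vertex of $V$ is the tail of at most $2L$ arcs of $D$ and at most $2L$ arcs of $N$;*

*(iii) $w(D)-\rho\,w(N)\ge t$.*

**Proof.** Obtain $c^+$ from $c_t$ by adding $kt$ to the cost of each marked arc. We first find a cycle in the exchange graph that is negative for $c^+$ and contains at most $2L$ marked arcs.

By assumption there is a simple cycle that is negative for $c_t$. Let it contain $m$ marked arcs. If $m\le2L$, it will do. Otherwise, by omitting some of its elements outside $A$, cut it into $\lfloor m/L\rfloor$ paths. Do this so that each path starts and ends in $A$ and contains between $L$ and $2L$ marked arcs.

Consider one such path, from $f$ to $f'$, and let $z$ be the head of $f$. Each element of the path outside $A$ is followed by a distinct arc of $A-f$ with the same head. So at most $k-1$ dummy arcs into $z$ lie on the path, and we may choose another one, $e$. Both $f'\to e$ and $e\to f$ are steps of the exchange graph, and they close the path into a simple cycle.

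The omitted elements had nonnegative lengths. The added dummy arcs have total length at most $(m/L)kLt=mkt$, while passing to $c^+$ lowers the total length by $mkt$. Hence one of the new cycles is negative for $c^+$.

Let $Z$ be the set of elements of the short negative cycle. In both matroids, contract $A\setminus Z$ and delete the elements outside $A\cup Z$. The cycle remains in the exchange graph of $A\cap Z$. Weighted matroid intersection thus yields a core $A'$ with $A\triangle A'\subseteq Z$ and $c^+(A')<c^+(A)$. Let $D_0$ be the set of marked arcs in $A\setminus A'$, let $I$ be the set of real arcs in $A'\setminus A$, and let $s$ be the number of dummy arcs in $A'$. Unmarked arcs of $A$ cost nothing, so
$$|D_0|\le2L,\qquad c^+(D_0)>c_t(I)+skLt.$$

We next remove the dummy arcs. For each head $z\notin S$ of a dummy arc of $A'$, delete from $D_0$ the arcs that lie in $P_z$. Call the remaining set $D$. At most $sk$ arcs were deleted, each of $c^+$-cost at most $Lt$. Therefore
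$$c^+(D)>c_t(I)\ge0, \tag{3}$$
and in particular $D\neq\emptyset$. The set $J=(A\setminus D)\cup I$ contains $R$, all the fans $P_z$ just used, and all real arcs of $A'$. So the heads of the dummy arcs of $A'$ are linked in $J$, by Theorem 1(b). Theorem 1(c), applied to the feasible set $A'$, shows that $J$ is feasible.

It remains to discard most of $I$. Let $U=\bigcup_{f\in D}U_f$ and $T=V\setminus U$. The set $A\setminus D$ contains $R$, and it contains $P_v$ for every $v\in T\setminus S$. Hence all of $T$ is linked in $A\setminus D$. For each vertex of $U$ that is the head of an arc of $D$, choose a $T$-fan in $J$. Let $N\subseteq I$ consist of the arcs of these fans that are not in $A$. The heads of all arcs of $D$ are linked in $(A\setminus D)\cup N$, which gives (i) by Theorem 1(c). We chose at most $|D|\le2L$ fans, which gives (ii).

For (iii), we cover $N$ by three classes of arcs and bound the contribution of each to $\rho\,w(N)$.

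- Arcs of weight at least $t$ contribute at most $c_t(I)$.
- Arcs of weight less than $t$ with tails in $T\cup\{r\}$ number at most $k|D|$, so they contribute at most $2kt|D|$.
- Arcs with tails in $U$ contribute at most $2\cdot2L\cdot W(U)$, by (ii).

Using (3) and $c^+(f)\le w_f-3kt-4L\,W(U_f)$ for marked $f$, we obtain
$$\rho\,w(N)\le c^+(D)+2kt|D|+4L\sum_{f\in D}W(U_f)\le w(D)-kt|D|.\qquad\square$$

## 3 Deterministic Algorithms for Nearly Minimum Degree

Given $0<\varepsilon\le1$, set
$$q=\lceil\log(16k)\rceil,\qquad p=\lceil q(1+2/\varepsilon)\rceil,\qquad L=2^p.$$
Then
$$16k\le2^q<32k,\qquad \frac{p+q}{p-q}\le1+\varepsilon,\qquad L\le2(32k)^{1+2/\varepsilon}. \tag{4}$$
Let $W_{\max}$ be the largest vertex weight. The *admissible* thresholds are the numbers $2^{-j}W_{\max}$ with $0\le j\le p+\lceil\log(kn)\rceil$, and $t_{\min}$ denotes the smallest of them. We show that if Theorem 4 applies at none of them, then $A$ has nearly minimum weight.

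**Theorem 5** *Assume $L<n$ and $\rho\le1+1/p$. If $A$ is a core of minimum $c_t$-cost for every admissible $t$, then every core $B$ of real arcs satisfies*
$$w(A)\le(1+\varepsilon)w(B)+O(kL\log n)\,\Phi.$$

**Proof.** For a real arc of weight $w>0$, let $\tau$ be the largest number $2^{-j}W_{\max}$, with $j\ge0$ an integer, that does not exceed $w$. Thus $\tau\le w<2\tau$.

We first bound $c_t(A)$ from above. Replace each arc of $B\setminus A$ that costs more than $kLt$ by a distinct dummy arc with the same head. The result is a core, by Theorem 2. A marked arc $e$ has $w_e\ge t$ and costs at most $\min(w_e,Lt)$. So the minimality of $A$ gives
$$c_t(A)\le\sum_{e\in B:\ w_e\ge t}\min(\rho w_e,kLt).$$
An arc of weight $w$ appears in this sum only for thresholds $t=2^{-i}\tau$ with $i\ge0$. Use the bound $\rho w$ for $i<p+q-3$ and the bound $kLt$ for larger $i$. The arc contributes in total at most
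$$(p+q-3)\rho w+k2^{4-q}\tau\le(p+q-1)w+w.$$
Summing over the admissible thresholds,
$$\sum_t c_t(A)\le(p+q)\,w(B). \tag{5}$$

For a lower bound, write $x^+=\max(x,0)$, and let $S_t$ be the set $S$ at threshold $t$. Arcs with tails outside $S_t$ have weight less than $t$. Theorem 3 and (2) therefore give
$$c_t(A)\ge\sum_{f\in A}\big(\min(w_f,Lt)-4kt\big)^+-kL(1+\ln n)\,t|S_t|-4kL\Phi. \tag{6}$$
We have $\sum_t t|S_t|\le2\Phi$, because the thresholds not exceeding $W_v$ sum to at most $2W_v$. There are $O(\log n)$ admissible thresholds, since $L<n$ and $k\le n$. So the last two terms of (6) sum over $t$ to $O(kL\log n)\Phi$ in absolute value.

The arcs of $A$ of weight less than $Lt_{\min}$ have total weight at most $knLt_{\min}\le\Phi$. For any other arc, of weight $w$, we have $\tau\ge Lt_{\min}$. The thresholds $t=2^{-i}\tau$ with $q-1\le i\le p-1$ are then admissible, and each satisfies $Lt\ge2\tau>w$. At these thresholds the arc contributes to the first term of (6) a total of at least
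$$(p-q+1)w-4k\,2^{2-q}\tau\ge(p-q)w.$$
Hence
$$\sum_t c_t(A)\ge(p-q)\big(w(A)-\Phi\big)-O(kL\log n)\Phi.$$
Compare with (5), divide by $p-q$, and use (4). □

**Theorem 6** *There is a deterministic algorithm that, given an MDRS instance and a rational $0<\varepsilon\le1$, returns a core of real arcs in time polynomial in the input size. If some core of real arcs meets all the bounds $\alpha_v$, then each vertex $v$ has load at most*
$$(1+\varepsilon)\alpha_v+O\big((64k)^{2+2/\varepsilon}\log n\big)$$
*in the returned core. The implied constant is absolute.*

**Proof.** Loads never exceed $n$. We may thus assume $\alpha_v\le n$, and if $L\ge n$ any core will do. So let $L<n$. Round each $a_e$ up to a multiple of $1/n$, which increases each load by at most 1. Put
$$\beta_v=\lceil(1+\varepsilon)(\alpha_v+1)\rceil,\qquad \sigma=\Big(1+\frac1{4pLn}\Big)^n,\qquad\rho=\sigma^{2L}.$$
Then $1+1/(2p)\le\rho\le1+1/p$. For the current core $A$, let $z_v$ be the load of $v$ minus $\beta_v$, and take $W_v=\sigma^{z_v}$. Since $nz_v$ is an integer of magnitude $O(n^2)$, these weights are rationals of polynomial length. The potential is $\Phi=\sum_vW_v$.

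Start with any core of real arcs. In each round, compute a core of minimum $c_t$-cost for each admissible $t$. If none is cheaper than $A$ under its cost function, return $A$. Otherwise apply Theorem 4, replace $A$ by a core contained in $(A\setminus D)\cup N$, and recompute the weights.

To bound the number of rounds, let $\kappa=(1-1/\rho)/(2L)$. By convexity, $\sigma^z-1\le\kappa\rho z$ for $0\le z\le2L$, and $\sigma^z-1\le\kappa z$ for $-2L\le z\le0$. Consequently
$$\sigma^{x-y}-1\le\kappa(\rho x-y)\qquad\text{for }0\le x,y\le2L.$$
Apply this at each vertex, with $x$ and $y$ its loads in $N$ and $D$; part (ii) of Theorem 4 puts both in the required range. By part (iii), the exchange changes $\Phi$ by at most
$$\kappa\big(\rho\,w(N)-w(D)\big)\le-\kappa t_{\min}.$$
Passing to a core does not increase $\Phi$. Now $\kappa=\Omega(1/(pL))$ and $t_{\min}\ge\Phi/(2kLn^2)$, with $p,k,L\le n$. So each round multiplies $\Phi$ by at most $1-n^{-O(1)}$. Since $\ln\Phi$ stays in an interval of length $O(n)$, the number of rounds is polynomial.

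Let $A$ be the returned core, and suppose that $B$ meets the original bounds. After rounding, $B$ has load at most $\beta_v/(1+\varepsilon)$ at $v$. By Theorem 5,
$$\sum_vW_vz_v=w(A)-\sum_vW_v\beta_v\le w(A)-(1+\varepsilon)w(B)\le O(kL\log n)\Phi.$$
Concavity of the logarithm gives
$$\log_\sigma\Phi-\sum_v\frac{W_v}{\Phi}z_v=\sum_v\frac{W_v}{\Phi}\log_\sigma\frac{\Phi}{W_v}\le\log_\sigma n=O(pL\log n).$$
Thus every $v$ satisfies $z_v\le\log_\sigma\Phi=O((k+p)L\log n)$. Finally, $p=O(k/\varepsilon)$ and $1/\varepsilon\le2^{2/\varepsilon}$, so (4) gives $(k+p)L=O((64k)^{2+2/\varepsilon})$. □

We return to undirected graphs. As in [6], an edge $e$ contributes an amount $a_{ev}\ge0$ to the *weighted degree* of each of its ends $v$. Let $\mu_v$ be the largest contribution at $v$. Ordinary degrees are the case $a_{ev}=\mu_v=1$. The following is our main result.

**Theorem 7** *Let $G$ be a $k$-connected simple graph on $n$ vertices, with rational contributions $a_{ev}$ and bounds $\alpha_v$, and let $0<\varepsilon\le1$ be rational. In deterministic time polynomial in the input size we can find a $k$-connected spanning subgraph $H$ with the following property. If some $k$-connected spanning subgraph has weighted degree at most $\alpha_v$ at every $v$, then $H$ has weighted degree at most*
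$$(1+\varepsilon)\alpha_v+O\big((64k)^{2+2/\varepsilon}\log n\big)\,\mu_v$$
*at every $v$. The implied constant and the exponent of the running time are independent of $k$ and $\varepsilon$.*

**Proof.** By scaling at each vertex with $\mu_v>0$, we may assume that all contributions are at most 1. Replace each edge $e=uv$ by an arc from $u$ to $v$ with contribution $a_{eu}$ and an arc from $v$ to $u$ with contribution $a_{ev}$. Choose a set $Q$ of $k$ vertices, and add a root $r$ with one arc to each vertex of $Q$.

Take any $k$-connected spanning subgraph of $G$, direct its edges both ways, and add the arcs from $r$. The result is feasible by the fan form of Menger's theorem. For $v\notin Q$, use $k$ paths from $Q$ to $v$. For $v\in Q$, use $k-1$ paths from $Q\setminus\{v\}$ and the arc from $r$ to $v$. So if the bounds can be met in $G$, they can be met in the MDRS instance.

Let $A$ be the core returned by Theorem 6. Form $H$ from the edges of $G$ that underlie arcs of $A$, together with $k$ internally disjoint paths of $G$ between each two vertices of $Q$. After fewer than $k$ vertices are deleted from $H$, each surviving vertex is still joined to a surviving vertex of $Q$, by one path of its fan. Any two surviving vertices of $Q$ are still joined by one of the added paths. Hence $H$ is $k$-connected.

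The edges of $H$ at $v$ come from arcs leaving $v$, from the $k$ arcs entering $v$, and from the added paths. The paths for one pair use at most two edges at $v$, or $k$ edges if $v$ belongs to the pair. So the weighted degree of $v$ exceeds its load by at most $k+2k^2$, which is absorbed by the additive term. Undoing the scaling completes the proof. □

**Theorem 8** *There is a deterministic polynomial time algorithm that, given $k$ and a $k$-connected simple graph with optimum maximum degree $d\ge\max\{(64k)^8,\log^4n\}$, finds a $k$-connected spanning subgraph of maximum degree*
$$\Big(1+O\Big(\frac{\log(2k)}{\log d}\Big)\Big)d.$$

**Proof.** Run Theorem 7 for every uniform bound between $k$ and $n-1$ and every $\varepsilon=1/j$ with $1\le j\le\log n$, and keep the best output. Consider the run with bound $d$ and $j=\lfloor\log d/(8\log(64k))\rfloor\ge1$. Here $(64k)^{2+2j}\le d^{1/2}$ and $\log n\le d^{1/4}$. The degree is thus at most $d+d/j+O(d^{3/4})$. □

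## 4 Hardness for Large Optimum Degree

For the lower bound we use an intermediate LAMINAR COLOR COVER (LCC) problem. An instance is a set of colored items and a laminar family of sets of items, with an integer demand $r(X)\ge0$ for each set $X$. A selection of items is *valid* if each $X$ contains selected items of at least $r(X)$ distinct colors. The *load* of a color is the number of selected items of that color, and the aim is to minimize the largest load. We assume that selecting all items is valid.

**Theorem 9** *Given an LCC instance with $N$ items, optimum $\Delta$, and demands at most $k/2$, we can construct in time polynomial in $N$ and $k$ a $k$-connected graph with $O(kN)$ vertices whose optimum maximum degree satisfies $\Delta\le d\le\Delta+3k$.*

**Proof.** By adding sets of demand 0, we may assume that the family is a binary tree, with the full set at the root and the singletons as leaves.

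Create one *hub* vertex for each color, and $k+1$ extra hubs. Place the hubs in a row, and join two of them if their distance in the row is at most $k$. This graph is $k$-connected and has maximum degree at most $2k$.

For each set $X$, create a clique $C_X$ on $3k$ vertices. Divide it into three parts of size $k$, one for the parent and one for each possible child. Join $C_X$ to the clique of its parent by a matching of size $k-r(X)$ between the appropriate parts. For the root, match to extra hubs instead. Finally, for each item $i$, add an *item edge* from the hub of its color to a vertex of $C_{\{i\}}$ outside the parent part.

Given a $k$-connected spanning subgraph, select the items whose edges it contains. Suppose that $X$ has selected items of fewer than $r(X)$ colors. Then the union of the cliques $C_Y$ with $Y\subseteq X$ has fewer than $k$ neighbors in the subgraph, and deleting them separates it from some extra hub. This is impossible, so the selection is valid and $\Delta\le d$.

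Conversely, given a valid selection with loads at most $\Delta$, keep all edges except the item edges of unselected items. The maximum degree is at most $\Delta+3k$. For a set $X$, choose $r(X)$ selected items in it with distinct colors, and route a path from $C_X$ down the tree to the hub of each. Every matching has at least $k/2\ge r(X)$ edges, and the matchings at a clique use disjoint parts. So these paths can be chosen vertex-disjoint, avoiding the parent part of $C_X$. With the matching above $C_X$, they give $k$ disjoint paths from $C_X$ to the hubs and the parent clique.

Now delete fewer than $k$ vertices. The surviving hubs remain connected, and for each $X$ one of its $k$ paths survives. By induction from the root, what remains of each clique is connected to the hubs. The subgraph is therefore $k$-connected. □

We reduce from the following result of Feige [7]. Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. There is a constant $0<\delta<1$ for which it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least a $\delta$ fraction of the clauses. We call the latter *far from satisfiable*.

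**Theorem 10** *Let $h\ge2$ be a fixed even integer and let $k\ge4h+12$. Put*
$$K=\Big\lfloor\frac{k-12}{2h}\Big\rfloor,\qquad M=K^h,\qquad\eta=\frac{\delta}{10h}.$$
*From a formula of size $s$ we can construct, in time polynomial in $s$ and $k$, a $k$-connected graph with at most $s\,k^{O(h)}$ vertices and $4M\le d\le6M+3k$. If the formula is satisfiable, then $d\le5M+3k$. If it is far from satisfiable, then $d>(5+\eta)M$.*

**Proof.** We first build a colored forest. For each *copy* $m\in\{0,\dots,M-1\}$ and each literal $\lambda$, take a complete $K$-ary tree with levels $0,\dots,h$. Give each node on level $h$ one child for each clause containing $\lambda$. Within each copy, join the roots of the trees of $x$ and $\bar x$ by an edge, for each variable $x$. Color the nodes of these two trees as follows.

- The roots get color $(x,0)$.
- A node on level $1\le\ell\le h$ that is the $j$-th child of its parent gets color $(x,\ell,j,\lfloor m/K^{h-\ell+1}\rfloor)$.
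- A node on level $h+1$ that belongs to clause $C$ gets color $(C,m)$.

Call the first two kinds *variable colors* and the third kind *clause colors*. Each variable color has $2M$ nodes and each clause color has $3M$ nodes. Siblings have different colors, as do nodes on different levels.

We encode the vertex covers of this forest as an LCC instance. Each node $u$ gives an *optional* item $o_u$ and a *forced* item $o'_u$, both of its color. Each variable color receives $2M$ further forced items. Every forced item forms a singleton set of demand 1.

Let $Z_u$ consist of $o_u$ and both items of every proper descendant of $u$. If $u$ has children $u_1,u_2,\dots$, then the edge $uu_j$ gives the set
$$\{o_u\}\cup\bigcup_{i<j}\big(Z_{u_i}\cup\{o'_{u_i}\}\big)\cup Z_{u_j}.$$
An edge joining two roots $u,v$ gives the set $Z_u\cup Z_v$. The demand of each of these sets is one more than the number of colors of its forced items. The family is laminar, and all demands are at most $hK+6\le k/2$.

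In the set of an edge $uv$, every optional item except $o_u$ and $o_v$ is accompanied by the forced item of the same node. The colors of $u$ and $v$ occur on no forced item of the set, by the properties of the coloring. So a selection is valid exactly when it contains all forced items and its optional items form a vertex cover. The load of a variable color is $4M$ plus the number of its nodes in the cover. The load of a clause color is $3M$ plus that number. Hence $4M\le\Delta\le6M$. By Theorem 9, it remains to bound $\Delta$ in the two cases.

Suppose the formula has a satisfying assignment. In every copy, take the even levels of the tree of each true literal and the odd levels of the tree of each false literal. This is a vertex cover, and it contains exactly $M$ nodes of each variable color. Level $h+1$ is odd and every clause has a true literal, so the cover contains at most $2M$ nodes of each clause color. Thus $\Delta\le5M$.

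Now suppose that some cover gives loads at most $(5+\eta)M$. Choose a copy uniformly at random. For $0\le\ell\le h$, let $y_\ell(\lambda)$ be the fraction of level $\ell$ of the tree of $\lambda$ that lies in the cover. The bounds on the variable colors give
$$\mathbb E\big[y_\ell(x)+y_\ell(\bar x)\big]\le1+\eta. \tag{7}$$
The bound on the color of a clause $C$ gives $\sum_{\lambda\in C}(1-y_h(\lambda))\le2+\eta$ in every copy, that is,
$$\sum_{\lambda\in C}y_h(\lambda)\ge1-\eta. \tag{8}$$

For $\ell<h$, put $\xi_\ell(\lambda)=y_\ell(\lambda)+y_{\ell+1}(\lambda)-1$. This is nonnegative, since all children of a node outside the cover are in the cover. By (7), $\mathbb E[\xi_\ell(\lambda)]\le2\eta$. Also $y_{\ell+2}-y_\ell=\xi_{\ell+1}-\xi_\ell\le\xi_{\ell+1}$, so
$$y_h(\lambda)\le y_0(\lambda)+\xi_1(\lambda)+\xi_3(\lambda)+\dots+\xi_{h-1}(\lambda).$$

Set $x$ to true if the root of its tree in the chosen copy is in the cover. A false literal can have $y_0(\lambda)=1$ only if both roots of its variable are in the cover. At least one of them always is, so by (7) this has probability at most $\eta$. Therefore
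$$\mathbb E\big[y_h(\lambda)\cdot\mathbf 1\{\lambda\text{ is false}\}\big]\le(h+1)\eta.$$
By (8), each clause is false with probability at most $3(h+1)\eta/(1-\eta)<\delta$. Some copy thus gives an assignment that falsifies less than a $\delta$ fraction of the clauses, and the formula is not far from satisfiable. □

**Theorem 11** *There is an absolute constant $c>0$ such that, unless P = NP, no polynomial time algorithm finds a $k$-connected spanning subgraph with any one of the following guarantees on its maximum degree.*

*(a) The bound $(1+\varepsilon)d+O(k^{c/\varepsilon}\log n)$, for a fixed $0<\varepsilon\le c$ and with $k$ part of the input. The implied constant may depend on $\varepsilon$.*

*(b) The bound $(1+\varepsilon)d+k^{c/\varepsilon}$, for a fixed $0<\varepsilon\le c$ and a fixed $k$ that is sufficiently large in terms of $\varepsilon$.*

*(c) The bound $(1+c\log k/\log d)\,d$, with $k$ part of the input, on the instances with $k^{h-1}\le d\le k^{h+1}$ and $d\ge\max\{(64k)^8,\log^4n\}$, for a fixed even $h\ge10$.*

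**Proof.** Take $c=\delta/800$. In each case we apply Theorem 10 and show that on a satisfiable formula the output has degree at most $(5+\eta)M$. This distinguishes it from a formula that is far from satisfiable. For fixed $h$ and large $k$ we have $k^{h-1}\le M\le k^h$. In (a) and (c) we take $k$ to be the larger of $s$ and a sufficiently large constant. The reduction is then polynomial, and $\log n\le k$.

For (a) and (b), let $h$ be the largest even integer not exceeding $\delta/(100\varepsilon)$. Then $h\ge8$, $c/\varepsilon\le h/4$, and $5\varepsilon\le\eta/2$. On a satisfiable formula the output has degree at most
$$5M+\eta M/2+6k+O(k^{h/4+1}).$$
Since $h/4+1<h-1$, this is at most $(5+\eta)M$ for large $k$.

For (c), the bounds $4M\le d\le6M+3k$ place the instances in the stated range when $k$ is large. Moreover $c\log k/\log d\le c/(h-1)\le\eta/10$, and $3k\le\eta M/4$ for large $k$. On a satisfiable formula the output has degree at most $(1+\eta/10)(5+\eta/4)M\le(5+\eta)M$. □

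Theorems 7 and 11 show that, unless P = NP, the best exponent of $k$ in a guarantee of the form $(1+\varepsilon)d+O(k^{\gamma}\log n)$ is $\gamma=\Theta(1/\varepsilon)$ as $\varepsilon\to0$. We have not determined the constant in this exponent. We also leave open whether the factor $\log n$ in Theorem 7 can be removed while keeping the dependence on $k$ polynomial.
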